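# Optimal Minimax Rates of Specification Testing with Many Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hitomi, Iwasawa and Nishiyama (2021) showed that an instrumental variable model with a fixed number of identified parameters can be tested at the regression rate $n^{-2s/(4s+d)}$. This study determines how far that conclusion extends to linear models with $p$ endogenous regressors and no rank condition. We assume $d$ instruments with a density bounded above and below, uniformly Hölder reduced forms of known smoothness $s>d/4$, and sub-Gaussian errors. Null coefficients lie in the unit ball, and the parameter space contains the ball of radius two. For all $1\le p\le n^2$, the optimal minimax rate is
$$\ell^{-3/2}\left(\ell\sqrt p/n\right)^{2s/(4s+d)},\qquad \ell=1+\log\min\{p,n^2/p\}.$$
Thus the regression rate survives only for bounded $p$, and uniformly consistent testing is possible exactly when $p=o(n^2)$. With exogenous regressors, the regression rate holds for every $p$. When $\ell\to\infty$, no test based on the two-stage least squares criterion with piecewise polynomial instruments at one deterministic bandwidth is rate optimal. A test that extrapolates across bandwidths is.

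**Keywords:** optimal minimax rate; specification test; many endogenous regressors; weak identification; bandwidth

**JEL Classification:** C12; C14; C26

## 1 Introduction

A specification test can be judged by the smallest distance from the null model at which it detects every alternative of a given smoothness (Ingster, 1993). For parametric regression with $d$ covariates and smoothness $s\ge d/4$, the best possible order of this distance is $n^{-2s/(4s+d)}$ (Guerre & Lavergne, 2002).

Hitomi, Iwasawa and Nishiyama (2021), hereafter HIN, obtained the same rate for instrumental variable (IV) models with $d$ instruments. They also showed that a smoothing test with one bandwidth attains it. Endogeneity has no cost in their result. However, they fix the number of parameters, impose a rank condition, and assume a $\sqrt n$-consistent estimator.

This study removes those three conditions in the linear model with $p$ regressors. Under the boundedness, smoothness and tail conditions of Sections 2 and 3, and for $s>d/4$ and $1\le p\le n^2$, we prove that the optimal rate is
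$$\rho_{n,p}=\ell^{-3/2}\left(\frac{\ell\sqrt p}{n}\right)^{2s/(4s+d)},\qquad \ell=1+\log\min\{p,n^2/p\}.\tag{1}$$
The upper and lower bounds match up to constants. In this setting, the identification conditions of HIN can be dropped when $p$ is bounded, but no test keeps their rate when $p$ grows. The loss comes from endogeneity, since it disappears when the regressors are functions of the instruments.

The factor $\sqrt p$ has a simple explanation. With $D$ series terms, the test criterion at one parameter value has noise of order $\sqrt D/n$. Every endogenous regressor brings its own first-stage error, so the noise over all parameter values is $\sqrt{pD}/n$.

The logarithms are less expected. Squared distances smaller than this noise by a factor $\ell^2$ can still be detected. One might therefore balance $\sqrt{pD}/(n\ell^2)$ against the squared bias $D^{-2s/d}$. We show that this balance gives a lower bound for series tests with one bandwidth, and that (1) is strictly faster when $\ell\to\infty$. The correct balance is $D^{-2s/d}\asymp\ell\sqrt{pD}/n$, because the hardest first stages have about $\ell$ directions that must share one Hölder bound.

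Adaptive rates are studied by Horowitz and Spokoiny (2001) for regression and by Breunig and Chen (2024) for nonparametric IV models. A recent preprint (arXiv:2612.48573) gives rates, up to logarithms, for restrictions in nonparametric quantile IV models. Identification-robust specification tests are proposed by Jun and Pinkse (2009) and Antoine and Lavergne (2026), and Kolesár (2018) treats overidentification with many instruments. We know of no earlier determination of the rate considered here.

The closest work in mechanism is Kong and Valiant (2018). They estimate the unexplained variance of a $p$-dimensional regression to accuracy of order $\epsilon$ from about $p^{1-\sqrt\epsilon}$ observations. Their upper and lower bounds rest on the same polynomial approximation effect that produces our factor $\ell^2$, and match up to factors depending on $\epsilon$. Their problem has neither instruments nor a smoothness class.

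We also borrow several tools. Moment-matching priors follow Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). The higher-order jackknife is due to Schucany, Gray and Owen (1971), and Koltchinskii (2022) applies it to matrix functionals. Polyanskiy, Suresh and Wu (2017) use analytic continuation to obtain minimax bounds.

Section 2 sets out the problem, and Section 3 states the optimal rate. Section 4 gives the lower bound for one bandwidth and constructs an optimal test. Section 5 concludes. All proofs follow the references.

## 2 Framework

Let $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times[0,1]^d$. The model is
$$Y=X'\theta+u,\qquad E(u\mid Z)=0.$$
Our $d$, $p$ and $s$ correspond to $l_z$, $l_\theta$ and $s+k$ in HIN. We do not require $p\le d$.

Write $W=(Y,X')'$ and $\mu(z)=E(W\mid Z=z)=(\mu_0(z),\pi(z)')'$. Let $e_0$ be the first coordinate vector and $v_\theta=(1,-\theta')'$. Then $\delta_\theta=v_\theta'\mu$ is the conditional mean of $Y-X'\theta$.

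The parameter space $\Theta\subset\mathbb R^p$ is any set containing $\{|\theta|\le2\}$. The hypotheses are
$$H_0:\ \delta_\theta=0\text{ for some }|\theta|\le1,\qquad H_1(\rho):\ \inf_{\theta\in\Theta}E[\delta_\theta(Z)^2]\ge\rho^2 .$$
A null coefficient is thus uniformly interior to $\Theta$.

The *risk* of a test is its largest type I error plus its largest type II error, over distributions satisfying the assumptions below. A supremum over an empty set is zero. Let $\mathcal R(\rho)$ be the infimum of the risk over all tests.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbol $\mathbf N$ denotes an independent matrix of independent standard normal entries. Positive constants $c,C$ may change between occurrences and never depend on $n$ or $p$.

## 3 Optimal Minimax Rate

Let $\mathcal M_{L,s}$ be the Hölder ball of smoothness $s$ and radius $L$ on $[0,1]^d$. Its members have bounded derivatives up to order $\lceil s\rceil-1$, and the highest ones are Hölder continuous with exponent $s-\lceil s\rceil+1$.

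**Assumption 1.** *The $n$ observations are i.i.d., and $Z$ has a density with values in $[\underline f,\overline f]$, where $0<\underline f\le1\le\overline f<\infty$.*

**Assumption 2.** *For every unit vector $v$, $v'\mu\in\mathcal M_{L,s}$.*

**Assumption 3.** *For a fixed $\sigma>0$ and every $v$, $E[\exp\{v'(W-\mu(Z))\}\mid Z]\le\exp(\sigma^2|v|^2/2)$.*

Up to the value of $L$, Assumption 2 is HIN's smoothness requirement on $E(Y\mid Z)$ and on $E(X'\theta\mid Z)$ for $|\theta|\le1$. Assumption 3 is stronger than their moment conditions, but allows unknown heteroskedasticity and unknown correlation among the errors.

**Theorem 1.** *(Optimal Minimax Rate) Let Assumptions 1–3 hold, $s>d/4$ and $\alpha\in(0,1)$. There are constants $c,C,n_0$, depending only on $(s,d,L,\sigma,\underline f,\overline f,\alpha)$, such that for all $n\ge n_0$ and $1\le p\le n^2$,*
$$\mathcal R(c\rho_{n,p})\ge1-\alpha,\qquad\mathcal R(C\rho_{n,p})\le\alpha .$$
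*The lower bound holds even if it is known that $Z$ is uniform and that $W-\mu(Z)$ is $N(0,\sigma^2I)$ independently of $Z$.*

**Corollary 1.** *Let Assumptions 1–3 hold, $s>d/4$ and $p=p_n$. The rate $n^{-2s/(4s+d)}$ is attainable if and only if $p_n$ is bounded. Moreover, $\mathcal R(\rho)\to0$ for every fixed $\rho>0$ if and only if $p_n=o(n^2)$.*

The lower bound uses first stages of low rank. For bounded $\Theta$, merely requiring $E[\pi(Z)\pi(Z)']$ to be nonsingular does not remove it (see Appendix A-1). Removing the first-stage errors does.

**Theorem 2.** *(Exogenous Regressors) Let Assumptions 1–3 hold and $s>d/4$, and restrict both hypotheses to distributions with $X=\pi(Z)$. Then the two inequalities of Theorem 1 hold for every $p\ge1$ with $\rho_{n,p}$ replaced by $n^{-2s/(4s+d)}$.*

## 4 Smoothing-type Tests

Let $\mathcal V_j$ consist of the functions that are polynomials of degree at most $\lceil s\rceil+1$ in each coordinate on every dyadic cube of side $2^{-j}$. This side length is the bandwidth. Let $\mathbf W$ be the matrix with rows $W_i'$, and let $\mathbf P_j$ project $\mathbb R^n$ orthogonally onto $\{(g(Z_i))_{i\le n}:g\in\mathcal V_j\}$. The two-stage least squares criterion is $v_\theta'\mathbf W'\mathbf P_j\mathbf Wv_\theta$.

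A *single-bandwidth test* is any function of $\mathbf W'\mathbf P_j\mathbf W$ and $Z_1,\dots,Z_n$, for a deterministic $j=j(n,p)$. Such a test may use the whole criterion function. The class includes the Sargan and limited information maximum likelihood tests with known error covariance. It is the series counterpart of HIN's kernel test, although it does not contain that test.

**Theorem 3.** *(Single Bandwidth) Let Assumptions 1–3 hold, $s>d/4$, $p\le n^2$ and $\ell\to\infty$. There is $c>0$ such that every single-bandwidth test has risk at least $1-o(1)$ against $H_1(c\bar\rho_{n,p})$, where*
$$\bar\rho_{n,p}=\left(\frac{\sqrt p}{n\ell^2}\right)^{2s/(4s+d)}=\ell^{3d/(8s+2d)}\rho_{n,p}.$$
*This holds even in the uniform Gaussian submodel of Theorem 1.*

We now construct an optimal test. Let $j_0$ be the least nonnegative integer with $h=2^{-j_0}\le(\ell\sqrt p/n)^{2/(4s+d)}$, and set
$$D=h^{-d},\quad r=\min\{p,D\},\quad\lambda=\frac{\sqrt{pD}}n,\quad a=\frac{4s-d}{16s+4d},\quad\gamma=\frac a{80},\quad t_0=2^{-d-1}.$$
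Let $J$ be the least integer with $2^{Jd}\ge Dr^a$. Choose an $L^2(dz)$-orthonormal basis $b(z)$ of $\mathcal V_J$ arranged in layers. Layer $0$ spans $\mathcal V_{j_0}$, and layer $i\ge1$ spans $\mathcal V_{j_0+i}\ominus\mathcal V_{j_0+i-1}$. Let $S_t$ be the diagonal matrix equal to $t^{i/2}$ on layer $i$. For a distribution $P$, define
$$M=\int b\,\mu'\,dz,\qquad G(t)=M'S_t^2M=\sum_{i\ge0}t^iG_i,\qquad\varphi_P(t,\zeta)=\zeta\,e_0'\{\zeta I+G(t)\}^{-1}e_0\in(0,1].$$
Each $G_i$ is positive semidefinite. By partitioned inversion,
$$1/\varphi_P(1,\zeta)=\min_{\theta\in\mathbb R^p}\{1+|\theta|^2+|Mv_\theta|^2/\zeta\}.\tag{2}$$
Hence $\varphi_P(1,\zeta)$ separates the hypotheses when $\zeta\asymp\rho_{n,p}^2$. We estimate $\varphi_P$ only at small $t$ and larger $\zeta$, where the noise is lower. Analytic continuation will show that this is enough.

Divide the sample into four groups, each with $B=\lceil r^a\rceil$ blocks of $\lfloor n/(4B)\rfloor$ observations. In each block, estimate $M$ by least squares of $W$ on $b(Z)$. Let $\hat M_{g,m}$ average the first $m$ estimates in group $g$, and put $x_g=S_t\hat M_{g,B}e_0$. Define
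$$\hat\varphi_m(t,\zeta)=\begin{cases}\zeta\,e_0'(\zeta I+\hat M_{1,m}'S_t^2\hat M_{2,m})^{-1}e_0,&p\le D,\\[2pt]1-x_3'(\zeta I+S_t\hat M_{1,m}\hat M_{2,m}'S_t)^{-1}x_4,&p>D,\end{cases}$$
with Moore–Penrose inverses where needed.

For large $r$, let $K=\lceil\gamma\log r\rceil$ and, for $i=0,\dots,2K$,
$$m_i=(2K+i)\lfloor B/(4K)\rfloor,\qquad\omega_i=\prod_{j\ne i}\frac{m_i}{m_i-m_j}.$$
Let $\tilde\varphi$ be the jackknife estimator $\sum_i\omega_i\hat\varphi_{m_i}$, truncated to $[0,1]$. For a constant $A\ge1$, the statistic is
$$T_n=\inf_{Q\in H_0}\|\tilde\varphi-\varphi_Q\|_*,\qquad\|g\|_*=\int_0^{t_0}\!\!\int_1^9|g(t,A\lambda x)|\,dx\,dt.$$
If $r>r_0$, reject when $T_n>r^{-\gamma/2}$. If $r\le r_0$, reject when $\hat\varphi_B(1,A'\lambda)<0.35$.

**Theorem 4.** *(Rate Optimality) Under the conditions of Theorem 1, there are constants $A,A',r_0,C,n_0$ such that this test has risk at most $\alpha$ against $H_1(C\rho_{n,p})$ for all $n\ge n_0$ and $1\le p\le n^2$.*

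The test uses the constants in the assumptions. It establishes attainability, and we do not claim that it can be computed efficiently.

## 5 Conclusion

For linear models under Assumptions 1–3 and $s>d/4$, IV and regression testing rates agree exactly when the number of endogenous regressors is bounded. For all $p\le n^2$ the IV rate is (1). When $\ell\to\infty$, no deterministic choice of one bandwidth in the two-stage least squares criterion reaches it.

Nonlinear models, unknown smoothness, and the effect of a quantitative lower bound on first-stage strength are not treated here.

## APPENDIX A: Proofs

We first record three facts.

*Orders.* Let $q=\min\{p,n^2/p\}$. Since $\ell\le Cq^{1/4}$, the quantity $\ell\sqrt p/n$ is bounded and $D\asymp\{n^2/(p\ell^2)\}^{d/(4s+d)}$. Therefore $cq^c\le r\le Cq$, and
$$h^{2s}\asymp\ell\lambda,\qquad\rho_{n,p}^2\asymp\lambda/\ell^2,\qquad D\le Cn^{1-4a},\qquad\ell\asymp1+\log r.\tag{A.1}$$

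*Approximation.* Let $\Pi_j$ be the $L^2(dz)$ projection onto $\mathcal V_j$. Taylor's theorem, applied to $v'\mu$ for each unit $v$, gives $\sup_z|\mu(z)-\Pi_j\mu(z)|\le C2^{-js}$. We have $\operatorname{tr}G_i\le\int|\mu-\Pi_{j_0+i-1}\mu|^2$ for $i\ge1$, and $2^{-2Js}\le h^{2s}r^{-a/2}$. Hence
$$\sum_{i\ge1}2^{si}\operatorname{tr}G_i\le C_1\ell\lambda,\qquad2^{-2Js}\le C\lambda r^{-a/4}\le C\lambda/\ell^2.\tag{A.2}$$

*Block estimates.* A block has $n_B\ge cn^{1-a}$ observations. Let $\hat\Sigma$ be its average of $b(Z_i)b(Z_i)'$. The matrix Chernoff inequality (Tropp, 2012) gives
$$P\{\lambda_{\min}(\hat\Sigma)<\underline f/2\}\le\dim(\mathcal V_J)\exp\{-n_B\underline f/(8\sup|b|^2)\}.$$
Since $\sup|b|^2\le C2^{Jd}\le Cn^{1-3a}$, all blocks satisfy $\hat\Sigma\succeq\underline fI/2$ except with probability $C\exp(-cn^{2a})$.

When a block satisfies this bound, its estimate is $M+\Xi+\Upsilon$. Here $\Xi$ and $\Upsilon$ are the least squares coefficients of $W-\mu(Z)$ and $(\mu-\Pi_J\mu)(Z)$. Otherwise set $\Xi=\Upsilon=0$. Given the instruments, $\operatorname{tr}(U'\Xi)$ is sub-Gaussian with variance proxy at most $\sigma^2\operatorname{tr}(U'\hat\Sigma^{-1}U)/n_B$. Also, least squares contracts the empirical norm. Thus, for all fixed $U$,
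$$E\exp\operatorname{tr}(U'\Xi)\le\exp(C\|U\|_F^2/n_B),\qquad\|\Upsilon\|_F\le C2^{-Js}.\tag{A.3}$$
The exceptional probability is negligible in every bound below, so we work with the i.i.d. matrices $M+\Xi+\Upsilon$.

### A-1 Proof of Theorem 1 and Corollary 1

The upper bound is Theorem 4. For all lower bounds, rescale so that $\sigma=1$, and take $Z$ uniform with independent $N(0,I)$ errors. The next lemma, like the others, is proved in the supplemental material.

**Lemma 1.** *Fix a sufficiently small $\epsilon>0$. For arbitrary integers $p,D$ with $r=\min\{p,D\}\to\infty$, there are random $D\times(p+1)$ matrices $\xi^0,\xi^1$ of rank at most $\log r+3$ such that the total variation distance between $\xi^0+\mathbf N$ and $\xi^1+\mathbf N$ tends to zero. With probability tending to one, and with absolute constants $c,C$:*

*(a) $\xi^0v_\theta=0$ for some $|\theta|\le1$;*

*(b) $|\xi^1v_\theta|^2\ge c\epsilon\sqrt{pD}/(1+\log r)^2$ for all $\theta\in\mathbb R^p$;*

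*(c) every row of $\xi^0$ and $\xi^1$ has squared norm at most $C\epsilon(1+\log r)\sqrt{p/D}$.*

For $r$ below any fixed bound, simpler priors satisfy (a)–(c), with constants depending on that bound.

- If $p\le D$, take $\xi^0=0$. Let the first column of $\xi^1$ have independent symmetric entries $\pm(\epsilon/\sqrt D)^{1/2}$, and let the other columns vanish.
- If $p>D$, let only the first row be nonzero. It is $(\epsilon\sqrt p)^{1/2}(1,\theta')$ for $\xi^0$, with $\theta$ uniform on $\{\pm p^{-1/2}\}^p$, and $(\epsilon\sqrt p)^{1/2}e_0'$ for $\xi^1$.

Adding independent symmetric signs $\pm\sqrt x$ to $k$ standard normal variables produces chi-square divergence
$$(\cosh x)^k-1\le\exp(kx^2/2)-1.\tag{A.4}$$
In both cases this is at most $e^{\epsilon^2/2}-1$, which is small for small $\epsilon$.

We now embed the priors in the IV model. Let $\psi$ be a tensor product B-spline of degree $\lceil s\rceil+1$, with simple dyadic knots, support inside $(0,1)^d$, and $\int\psi^2=1$. It is $\lceil s\rceil$ times continuously differentiable. Let $\psi_1,\dots,\psi_D$ be its $L^2$-normalized copies on the cubes of side $h$. For a matrix $\xi$ with rows $\xi_l'$, put
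$$\mu=(2n)^{-1/2}\sum_l\xi_l\psi_l .$$
By (c) and (A.1), the squared Hölder norm of $v'\mu$, for unit $v$, is at most
$$Cn^{-1}h^{-2s-d}\max_l|\xi_l|^2\le C\epsilon\ell\lambda h^{-2s}\le C\epsilon .$$
Choose $\epsilon$ so that this is at most $L^2/4$. Since $E\delta_\theta(Z)^2=|\xi v_\theta|^2/(2n)$, (a) gives $H_0$ and (b) gives $H_1(c\rho_{n,p})$.

Let $\mathbf A$ be the $n\times D$ matrix with entries $\psi_l(Z_i)/\sqrt{2n}$. Its columns are orthogonal. By Chernoff's inequality, $\|\mathbf A\|\le1$ except with probability $De^{-cn/D}=o(1)$. On that event, given the instruments, $\mathbf W$ has the law of
$$\mathbf A(\xi+\mathbf N)+(I-\mathbf A\mathbf A')^{1/2}\tilde{\mathbf N},$$
where $\tilde{\mathbf N}$ is another independent standard normal matrix. The two mixtures of data distributions are therefore no further apart than the laws of $\xi^0+\mathbf N$ and $\xi^1+\mathbf N$, up to $o(1)$.

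The risk is at least one minus this total variation distance, less the probabilities that (a)–(c) fail. Lemma 1 makes it at least $1-\alpha$ when $r$ exceeds a constant. The simpler priors cover the remaining $r$. This proves the theorem.

The corollary follows from (1). For $p>n^2$, append independent noise regressors to the construction for $p=n^2$.

Finally, consider the remark on nonsingularity. Fix a smooth $\pi_+$ with linearly independent coordinates. Add $x\pi_+$ to $\pi$ and, under the null, add $x\theta'\pi_+$ to $\mu_0$. The determinant of $E[\pi\pi']$ becomes a nonzero polynomial in $x$. Drawing $x$ uniformly from a sufficiently short interval $(0,x_0)$ makes it nonzero almost surely. This preserves Assumption 2 and changes the data distributions, and the separation over bounded $\Theta$, arbitrarily little. □

### A-2 Proof of Theorem 2

For the lower bound, take $X=0$ and use the first of the simple priors above, with $D\asymp n^{2d/(4s+d)}$.

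For the upper bound, use the basis and blocks defined for $p=1$. Then $B=1$, $J=j_0$ and $h^{2s}\asymp\sqrt D/n$. Put $\zeta=A\sqrt D/n$ and $x=Me_0$. Let $\hat M_X$ be the last $p$ columns of $\hat M_{1,1}$, and let $H=(\zeta I+\hat M_X\hat M_X')^{-1}$. Then
$$\phi:=x'Hx=\min_\theta\{|\theta|^2+|x-\hat M_X\theta|^2/\zeta\}.$$
The last $p$ columns of $\Xi$ vanish, so (A.3) gives $|x-\hat M_X\theta-Mv_\theta|\le C(\zeta/A)^{1/2}|\theta|$. Thus $\phi\le1+C/A$ under $H_0$, and $\phi\ge4$ under $H_1(C\sqrt\zeta)$.

The vectors $x_3,x_4$ are independent of each other and of $H$. Each equals $x$, plus a term of norm at most $C(\zeta/A)^{1/2}$, plus centered noise with covariance at most $CI/n$ in dimension at most $CD$. Since $\|H\|\le1/\zeta$, expansion gives
$$E\big(|x_3'Hx_4-\phi|\ \big|\ H\big)\le CA^{-1/2}(1+\sqrt\phi)+C\sqrt D/(n\zeta)\le CA^{-1/2}(1+\sqrt\phi).$$
By Markov's inequality, rejecting when $x_3'Hx_4>2$ has risk at most $CA^{-1/2}+o(1)$ for large $A$. □

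### A-3 Proof of Theorem 3

Write $\bar\rho=\bar\rho_{n,p}$, which decays exponentially in $\ell$. Let $\bar j$ be the least integer with $\bar h=2^{-\bar j}\le\bar\rho^{1/s}$, and let $\bar D=\bar h^{-d}$. Then
$$\bar\rho^2\asymp\sqrt{p\bar D}/(n\ell^2),\qquad\bar D\le Cn^{1-4a},\qquad\log\min\{p,\bar D\}\asymp\ell.$$
With probability tending to one, the sample Gram matrix of an orthonormal basis of $\mathcal V_{\bar j}$ is at least $I/2$. We work on this event.

Let $\boldsymbol\mu$ have rows $\mu(Z_i)'$. Given the instruments, rotation invariance shows that $\mathbf W'\mathbf P_j\mathbf W$ has the law of $(\xi+\mathbf N)'(\xi+\mathbf N)$ for any $\xi$ with $\operatorname{rank}\mathbf P_j$ rows and $\xi'\xi=\boldsymbol\mu'\mathbf P_j\boldsymbol\mu$.

*Case $j\le\bar j$.* Compare $\mu=0$ with the following alternative. Take $\pi=0$. On each cube of side $\bar h$, let $\mu_0$ be a rescaled copy, of height $c\bar h^s$, of a fixed smooth bump orthogonal to the polynomials in $\mathcal V_0$. This distribution belongs to $H_1(c\bar\rho)$, and $\mu_0\perp\mathcal V_j$.

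Let $b_j$ be an orthonormal basis of $\mathcal V_j$, of dimension $D_j$. By orthogonality,
$$\nu:=|\mathbf P_j\boldsymbol\mu e_0|^2\le\frac2n\Big|\sum_ib_j(Z_i)\mu_0(Z_i)\Big|^2=O_p(D_j\bar h^{2s}).$$
Choose $\xi$ with random signs $\pm(\nu/D_j)^{1/2}$ in its first column and zeros elsewhere. Since $\nu^2/D_j=O_p(\bar h^{4s-d})=o_p(1)$, (A.4) shows that the total variation distance from the null law tends to zero.

*Case $j>\bar j$.* Now $\operatorname{rank}\mathbf P_j\ge\bar D$. Draw $\xi$ from either prior of Lemma 1 for $(p,\bar D)$. Let $k\asymp\ell$ be the least power of $2^d$ above the rank bound in that lemma. Choose $\tilde\xi$ with $k$ rows and $\tilde\xi'\tilde\xi=\xi'\xi$, and put
$$\mu=n^{-1/2}\sum_{l\le k}\tilde\xi_l\psi_l,$$
where the $\psi_l$ are now the B-splines on cubes of side $k^{-1/d}$. For large $\ell$, they belong to $\mathcal V_j$.

By (c), $\|\tilde\xi\|_F^2\le Cn\ell^3\bar\rho^2$. The Hölder norm of $v'\mu$ is thus at most $C\ell^C\bar\rho\to0$. By (a) and (b), the two priors concentrate on $H_0$ and $H_1(c\bar\rho)$.

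We have $\boldsymbol\mu'\mathbf P_j\boldsymbol\mu=\tilde\xi'\Omega\tilde\xi$, where $\Omega$ is diagonal with entries $n^{-1}\sum_i\psi_l(Z_i)^2$. It satisfies $E\|\Omega-I\|_F^2\le Ck^2/n$. Replacing $\Omega$ by $I$ changes the conditional law in total variation by at most
$$\|(\Omega^{1/2}-I)\tilde\xi\|_F=O_p(\ell^{5/2}\bar\rho)=o_p(1).$$
After this replacement, the statistic has the law of $(\xi+\mathbf N)'(\xi+\mathbf N)$ plus an independent central Wishart matrix. Lemma 1 completes the proof. □

### A-4 Proof of Theorem 4

**Lemma 2.** *(i) There is $A_0$ such that, for $A\ge A_0$ and large $r$, $E_P|\tilde\varphi(t,\zeta)-\varphi_P(t,\zeta)|\le Cr^{-\gamma}$ uniformly in $P$, $t\in[0,t_0]$ and $\zeta\ge A\lambda$.*

*(ii) For any $r_0$ there is $A'\ge1$ such that, for $r\le r_0$ and large $n$, $|\hat\varphi_B(1,A'\lambda)-\varphi_P(1,A'\lambda)|\le0.1$ with probability at least $1-\alpha/2$, uniformly in $P$.*

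**Lemma 3.** *There are $A\ge A_0$ and $\kappa\ge1$ such that the following holds for large $r$. If $P,Q$ satisfy Assumption 2 and $\|\varphi_P-\varphi_Q\|_*\le3r^{-\gamma/2}$, then $|\varphi_P(1,\eta)-\varphi_Q(1,\eta)|\le0.1$ at $\eta=A\kappa^2\lambda/\ell^2$.*

Let $\eta\ge\lambda/\ell^2$. Under $H_1(\rho)$ and for $|\theta|\le2$, we have $|Mv_\theta|\ge\rho\overline f^{-1/2}-C2^{-Js}$. By (A.2), this is at least $2\sqrt\eta$ when $\rho\ge C\sqrt\eta$. Therefore (2) gives
$$\varphi_P(1,\eta)\ge1/2\ \text{ under }H_0,\qquad\varphi_P(1,\eta)\le1/5\ \text{ under }H_1(C\sqrt\eta).\tag{A.5}$$

Take $A,\kappa,\eta$ from Lemma 3, so that $\eta\asymp\rho_{n,p}^2$. If $r>r_0$ and $r_0$ is large, Lemma 2(i) and Markov's inequality give $\|\tilde\varphi-\varphi_P\|_*\le r^{-\gamma/2}$ with probability at least $1-\alpha/2$. On this event, the test accepts if $P\in H_0$. If it accepted for $P\in H_1(C\sqrt\eta)$, some $Q\in H_0$ would satisfy $\|\varphi_P-\varphi_Q\|_*\le3r^{-\gamma/2}$. This contradicts Lemma 3 and (A.5).

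If $r\le r_0$, then $\ell$ is bounded. Apply Lemma 2(ii) and (A.5) with $\eta=A'\lambda\asymp\rho_{n,p}^2$. □

## Supplemental Material: Proof of Lemmas

### S-1 Proof of Lemma 1

We begin with a Gaussian covariance problem.

**Lemma S.1.** *Fix a sufficiently small $\epsilon>0$. Let $n_2\ge n_1\to\infty$, $k=\lceil\log n_1\rceil$ and $\tau=\epsilon\sqrt{n_1/n_2}$. There are random matrices $0\preceq\Gamma_0,\Gamma_1\preceq10\tau I$ of order $n_1+1$ such that:*

*(i) $\Gamma_0v_\theta=0$ for some $|\theta|\le1$, and $\Gamma_1\succeq\tau e_0e_0'/(16k^2)$;*

*(ii) the range of $\Gamma_j$ lies in the span of $e_0$ and a uniformly distributed $k$-dimensional subspace of $e_0^\perp$;*

*(iii) the two mixture laws of $n_2$ independent draws from $N(0,I+\Gamma_j)$ have total variation distance tending to zero.*

*Proof. Step 1: matching moments.* For $i=1,\dots,k$, let $x_i=i^2/k^2$, and let $\Lambda=\operatorname{diag}(x_i)$. The Lagrange weights for evaluation at zero are
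$$L_i=\prod_{l\ne i}\frac{l^2}{l^2-i^2}=\frac{2(-1)^{i-1}(k!)^2}{(k-i)!\,(k+i)!}.$$
Thus $|L_i|\le2$, $\sum L_i=1$, and $\sum L_ix_i^l=0$ for $1\le l\le k-1$. Define $w_0,w_1\in\mathbb R^k$ by
$$w_{0i}^2=\frac{x_i\max(L_i,0)}{16k^2},\qquad w_{1i}^2=\frac{x_i\max(-L_i,0)}{16k^2},$$
and put $g=w_0'\Lambda^{-1}w_0$. Then
$$w_0'\Lambda^lw_0=w_1'\Lambda^lw_1\ \ (0\le l\le k-2),\qquad g-w_1'\Lambda^{-1}w_1=\frac1{16k^2},\qquad|\Lambda^{-1}w_j|^2\le\frac18\sum_ii^{-2}\le\frac14.\tag{S.1}$$
In particular, $g\le1/4$ and $|w_j|\le1/2$.

*Step 2: the priors.* Let $\mathcal G$ be the set of $n_1\times k$ matrices whose singular values all lie in $[1/2,2]$. For any $n_1\times k$ matrix $V$, put
$$\Phi_j=\tau\begin{pmatrix}g&w_j'V'\\Vw_j&V\Lambda V'\end{pmatrix}.$$
By (S.1), $\Phi_0\succeq0$ and $\Phi_1\succeq\tau e_0e_0'/(16k^2)$. For $V\in\mathcal G$ we have $\|\Phi_j\|\le5\tau\le1/2$. Also, $V'\theta=\Lambda^{-1}w_0$ has a solution with $|\theta|\le1$, and then $\Phi_0v_\theta=0$. Set $\Gamma_j=(I-\Phi_j)^{-1}-I$. Since $\Phi_j\preceq\Gamma_j\preceq2\Phi_j$, (i) follows.

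Let $\nu$ be the law under which $V$ has independent $N(0,1/n_1)$ entries. Under hypothesis $j$, draw $V$ from the probability measure proportional to
$$1\{V\in\mathcal G\}\det(I-\Phi_j)^{-n_2/2}\exp(-n_2\operatorname{tr}\Phi_j/2)\,\nu(dV).$$
It is invariant under $V\mapsto OV$ for orthogonal $O$, which gives (ii).

*Step 3: the mixture densities.* For observations $y_1,\dots,y_{n_2}$, write
$$H=\frac\tau{n_1}\sum_l(y_ly_l'-I)=\begin{pmatrix}H_{00}&z'\\z&H_1\end{pmatrix}.$$
The determinant in the prior cancels the one in the likelihood. With respect to the standard normal law, the mixture density is therefore
$$f_j=c_j\int_{\mathcal G}\exp\Big\{\frac{n_1}2\Big(gH_{00}+\sum_i\big[2w_{ji}z'V_i+x_iV_i'H_1V_i\big]\Big)\Big\}\,\nu(dV),$$
where $c_j$ is a constant and $V_i$ is column $i$ of $V$.

Let $\mathcal E=\{\|H\|\le1/10\}$. Given $V\in\mathcal G$, the Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) gives $\|\sum y_ly_l'-n_2(I+\Gamma_j)\|\le C\sqrt{n_1n_2}$ with probability at least $1-2e^{-n_1}$. Then $\|H\|\le C\epsilon$. So $\mathcal E$ has probability $1-o(1)$ under both mixtures.

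On $\mathcal E$, put $\Sigma_i=(I-x_iH_1)^{-1}$, whose eigenvalues lie in $[10/11,10/9]$. The integral over all $V$ is Gaussian and equals
$$I_j=e^{n_1gH_{00}/2}\prod_i(\det\Sigma_i)^{1/2}\exp\Big(\frac{n_1}2\sum_iw_{ji}^2\,z'\Sigma_iz\Big).$$
Expanding $\Sigma_i$ in powers of $H_1$ and using (S.1),
$$\Big|\log\frac{I_0}{I_1}\Big|=\frac{n_1}2\Big|\sum_{l\ge k-1}(w_0'\Lambda^lw_0-w_1'\Lambda^lw_1)\,z'H_1^lz\Big|\le n_110^{-k}\le\frac1{n_1}.$$

The ratio $f_j/(c_jI_j)$ is the probability of $\mathcal G$ when the $V_i$ are independent $N(w_{ji}\Sigma_iz,\Sigma_i/n_1)$. The mean of this $V$ has Frobenius norm at most $1/18$. For its centered part $\bar V$, the matrix $E\bar V'\bar V$ is diagonal with entries in $[10/11,10/9]$, and each entry of $\bar V'\bar V$ has variance at most $3/n_1$. Hence $\|\bar V'\bar V-E\bar V'\bar V\|\le1/2$ except with probability $12k^2/n_1$. In that case the singular values of $\bar V$ lie in $[0.63,1.28]$, so $V\in\mathcal G$.

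We conclude that $f_0/f_1=(c_0/c_1)(1+o(1))$ uniformly on $\mathcal E$. Since both mixtures give $\mathcal E$ probability $1-o(1)$, we have $c_0/c_1\to1$. This proves (iii). □

*Proof of Lemma 1.* Write $\Gamma_j=F_jF_j'$, where $F_j$ has $k+1$ orthogonal columns, some possibly zero.

*Case $p\le D$.* Take $(n_1,n_2)=(p,D)$ and $\xi^j=UF_j'$. Here $U$ is an independent $D\times(k+1)$ matrix with i.i.d. entries. They are standard normal if $D\le p^3$ and random signs otherwise.

With normal entries, the rows of $\xi^j+\mathbf N$ are $N(0,I+\Gamma_j)$ given $\Gamma_j$, and Lemma S.1(iii) applies. With signs, work in an eigenbasis of $\Gamma_j$. In each row, at most $k+1$ independent coordinates have law $\pm\sqrt x+N(0,1)$ in place of $N(0,1+x)$, where $x\le10\tau$. Direct integration gives the chi-square divergence of these laws as
$$\frac{1+x}{2\sqrt{1+2x}}\big(e^{x/(1+2x)}+e^{-x}\big)-1=O(x^4).$$
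The total Kullback–Leibler divergence from the normal version is thus at most $CDk\tau^4\le Ck/p\to0$.

In both versions, with probability tending to one, $U'U\succeq DI/2$ and every row of $U$ has squared norm at most $Ck$. For normal entries, the latter uses $\log D\le3k$. Properties (a)–(c) now follow from Lemma S.1(i) and $\|\Gamma_j\|\le10\tau$.

*Case $p>D$.* We transpose the construction and exchange the two priors. Take $(n_1,n_2)=(D-1,p)$, and rotate $\mathbb R^D$ so that the vector $e_0$ of Lemma S.1 becomes $\iota=D^{-1/2}(1,\dots,1)'$. Let $U$ be a $(k+1)\times p$ standard normal matrix and $\varrho^2=p\tau/(32k^2)$. Set
$$\xi^0=(\varrho\iota,\ F_1U),\qquad\xi^1=(\varrho\iota,\ F_0U).$$
The first columns agree, so Lemma S.1(iii), applied to the other columns, gives the total variation bound. With probability tending to one, $pI/2\preceq UU'\preceq2pI$, which we now assume.

We have $(F_1U)(F_1U)'\succeq\varrho^2\iota\iota'$. Hence $\varrho\iota=F_1U\theta$ for some $|\theta|\le1$, which is (a).

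By Lemma S.1(i), some $v$ satisfies $F_0'v=0$, $v'\iota=1$ and $|v|^2\le2$. Then $v'\xi^1v_\theta=\varrho$ for every $\theta$, so $|\xi^1v_\theta|^2\ge\varrho^2/2$. This is (b).

Row $l$ has squared norm at most $\varrho^2/D+2p(\Gamma_j)_{ll}$, for the relevant $j$. The squared projection of a unit vector onto a uniform $k$-dimensional subspace of $\mathbb R^{D-1}$ is distributed as $\chi_k^2/(\chi_k^2+\chi^2_{D-1-k})$. It exceeds $Ck/D$ with probability at most $e^{-2k}+e^{-cD}$. Lemma S.1(ii) and a union bound give $\max_l(\Gamma_j)_{ll}\le C\tau k/D$ with probability tending to one. This proves (c). □

### S-2 Proof of Lemma 2

For a random matrix or scalar, write $\|\cdot\|_{L^u}=(E\|\cdot\|^u)^{1/u}$. The following Chevet-type inequality is standard. We include a proof by the variational method of Catoni and Giulini (2017).

**Lemma S.2.** *Suppose $E\exp\operatorname{tr}(H'\Xi)\le\exp(\|H\|_F^2/2)$ for all $H$. For fixed $U,V$ and $u\ge1$,*
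$$\|U\Xi V\|_{L^u}\le C\big(\|U\|_F\|V\|+\|U\|\|V\|_F+\sqrt u\,\|U\|\|V\|\big),$$
$$\big\|\,\|U\Xi V\|_F\big\|_{L^u}\le C\big(\|U\|_F\|V\|_F+\sqrt u\,\|U\|\|V\|\big).$$

*Proof.* Normalize $\|U\|=\|V\|=1$, and put $\varsigma^2=\|U\|_F^2+\|V\|_F^2+u$. For independent $g_1,g_2\sim N(0,I/\varsigma^2)$, define
$$\mathcal I=E\big[\exp(\varsigma g_1'U\Xi Vg_2)\,1\{|U'g_1|\le3,\ |Vg_2|\le3\}\ \big|\ \Xi\big].$$
Then $E\mathcal I\le e^{81\varsigma^2/2}$.

For unit $x,y$, change variables to $(x+g_1,y+g_2)$. This introduces the factor $\exp\{-\varsigma^2(1+x'g_1+y'g_2)\}$. Restrict to the event $\{|U'g_1|\le2,|Vg_2|\le2\}$, which is symmetric in each variable and has probability at least $9/16$. Jensen's inequality gives $\mathcal I\ge\frac9{16}\exp(\varsigma x'U\Xi Vy-\varsigma^2)$.

Hence $E\exp(\varsigma\|U\Xi V\|)\le2e^{42\varsigma^2}$, which implies the first bound because $u\le\varsigma^2$. The second is the first applied to $(V'\otimes U)\operatorname{vec}\Xi$. □

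*Proof of Lemma 2. Step 1: a common form.* Let $\mathcal L(M)=S_tM$ if $p\le D$, and $\mathcal L(M)=M'S_t$ otherwise. Put
$$R=\{\zeta I+\mathcal L(M)'\mathcal L(M)\}^{-1/2},\qquad F=\mathcal L(M)R.$$
For $B/4\le m\le B$, write $\mathcal L(\hat M_{g,m})R=F+N_g+\beta_g$, where $N_g$ and $\beta_g$ come from the averages of $\Xi$ and $\Upsilon$. Define
$$\hat\Delta_m=(F+N_1+\beta_1)'(F+N_2+\beta_2)-F'F,\qquad\Delta_m=(F+N_1)'(F+N_2)-F'F.$$

If $p\le D$, put $y_3=y_4=\sqrt\zeta Re_0$. Then $\hat\varphi_m=y_3'(I+\hat\Delta_m)^{-1}y_4$ and $\varphi_P=y_3'y_4$.

If $p>D$, put $y_g=Rx_g=(F+N_g+\beta_g)'e_0$, using $m=B$ for $g=3,4$. Then $1-\hat\varphi_m=y_3'(I+\hat\Delta_m)^{-1}y_4$ and $1-\varphi_P=|F'e_0|^2$.

These expressions for $\hat\varphi_m$ are used only when $\|\hat\Delta_m\|<1$.

*Step 2: norm bounds.* Put $[H]=\|H\|+r^{-1/2}\|H\|_F$ and $\chi=(\max\{p,D\}/r)^{1/4}\ge1$. We have $\|F\|\le1$. By (A.2),
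$$\|F\|_F^2=\operatorname{tr}\big[G(t)\{\zeta I+G(t)\}^{-1}\big]\le\min\{p+1,\ \operatorname{rank}G_0+C_1\ell\}\le Cr.$$
So $[F]\le C$. By (A.2) and (A.3), $[\beta_g]\le CA^{-1/2}r^{-a/8}$.

The matrix $N_g$ has the form $U\bar\Xi V$, where $\bar\Xi$ is an average of the $\Xi$ or of their transposes and has variance proxy $C/n$. The pair $(U,V)$ is $(S_t,R)$ or $(I,S_tR)$. Since $\operatorname{tr}S_t^2\le CD$ for $t\le t_0$, in both cases
$$\|U\|\le1,\quad\|U\|_F^2\le C\max\{p,D\},\quad\|V\|^2\le1/\zeta,\quad\|V\|_F^2\le Cr/\zeta.$$
Also $n\zeta\ge Ar\chi^2$. For $1\le u\le2r$ and fixed $H,x,y$, Lemma S.2 gives
$$\|[N_g]\|_{L^u}\le\frac{C\chi}{\sqrt A},\qquad\|H'N_g\|_{L^u}\le\frac{C[H]}{\chi\sqrt A},\qquad\|x'N_gy\|_{L^2}\le\frac{C|x||y|}{\chi\sqrt{Ar}}.\tag{S.2}$$
These bounds also hold if one block's summand is deleted from $N_g$. For that summand alone, they hold with an extra factor $m^{-1/2}$.

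Conditioning on one group at a time, we obtain
$$\|\Delta_m\|_{L^u}\le CA^{-1/2},\qquad\|\hat\Delta_m-\Delta_m\|_{L^u}\le CA^{-1/2}r^{-a/8}.\tag{S.3}$$
When $p>D$, the same argument gives
$$E|y_g|^2\le C,\qquad E\big|y_3'y_4-(1-\varphi_P)\big|\le CA^{-1/2}r^{-a/8}.\tag{S.4}$$

If $r\le r_0$, then $\operatorname{tr}S_1^2\le Cr_0^aD$. Thus (S.3) and (S.4) hold at $t=1$ with $A'$ in place of $A$ and constants depending on $r_0$. Part (ii) follows from Markov's inequality, because $\|(I+\hat\Delta_B)^{-1}-I\|\le2\|\hat\Delta_B\|$ when $\|\hat\Delta_B\|\le1/2$.

*Step 3: exact removal of the bias.* Condition on $y_3,y_4$. By bilinearity, we may take them to be unit vectors. Define
$$Q_m=\sum_{j=0}^K(-1)^jy_3'\Delta_m^jy_4.$$
A mixed moment of order $l\ge1$ of an average of $m$ centered i.i.d. vectors is a polynomial in $1/m$, of degree at most $l$ and without constant term. Hence $EQ_m$ is a polynomial in $1/m$ of degree at most $2K$ with constant term $y_3'y_4$.

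For large $r$, all $m_i$ lie in $[B/4,B]$. The $\omega_i$ are the Lagrange weights for extrapolating from the points $1/m_i$ to zero. Therefore
$$\sum_i\omega_i=1,\qquad\sum_i\omega_iEQ_{m_i}=y_3'y_4,\qquad\sum_i|\omega_i|=\sum_i\frac{(2K+i)^{2K}}{i!\,(2K-i)!}\le(4e)^{2K}\le119^K.\tag{S.5}$$

*Step 4: variance.* Write $\Delta=\Delta_m$. Delete one block's summand $N_*$ from $N_1$, and call the resulting matrix $\Delta_-$. Then $\Omega=\Delta-\Delta_-=N_*'(F+N_2)$, and $\|\Omega\|_{L^u}\le C(Am)^{-1/2}$. We have the identity
$$\Delta^j-\Delta_-^j=\sum_{i_1+i_2=j-1}\Delta_-^{i_1}\Omega\Delta_-^{i_2}+\sum_{i_1+i_2+i_3=j-2}\Delta^{i_1}\Omega\Delta_-^{i_2}\Omega\Delta_-^{i_3}.$$
In the first sum, $N_*$ is independent of all other factors, so the third bound in (S.2) applies. In the second sum, use operator norms. Hölder's inequality with $u=2j\le2r$ gives
$$\|y_3'(\Delta^j-\Delta_-^j)y_4\|_{L^2}\le(CA^{-1/2})^j\{j(rm)^{-1/2}+j^2m^{-1}\}.$$
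Since $m\le r$, the sum over $j$ is at most $C/m$ when $A_0$ is large. Blocks of group 2 are treated in the same way. The Efron–Stein inequality over the $2m$ blocks yields $\operatorname{var}Q_m\le C/m\le Cr^{-a}$.

*Step 5: conclusion.* Take $u=r$ in (S.3) and $A_0$ large. By Markov's inequality, except with probability $CK2^{-r}$, every $m=m_i$ satisfies
$$\|\Delta_m\|\le1/400,\qquad\|\hat\Delta_m-\Delta_m\|\le r^{-a/8}/400.$$
Then $|y_3'(I+\hat\Delta_m)^{-1}y_4-Q_m|\le400^{-K}+r^{-a/8}$. By (S.5) and Step 4, the expected absolute error of the jackknife on this event, as an estimate of $y_3'y_4$, is at most
$$119^K\big(400^{-K}+r^{-a/8}+Cr^{-a/2}\big)\le Cr^{-\gamma}.$$
Here we used $119/400<e^{-1}$ and $119^K\le119r^{a/16}$.

Restore the factor $|y_3||y_4|$, which is at most one if $p\le D$ and is controlled by (S.4) otherwise. Truncation to $[0,1]$ cannot increase the error, and bounds it by one on the exceptional event. This proves (i). □

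### S-3 Proof of Lemma 3

We use the two-constants theorem (Ransford, 1995, Section 4.3). Let $g$ be holomorphic on a disc or half-plane $\mathcal D$, with $|g|\le C_0$ on $\mathcal D$ and $|g|\le C_0x$ on a segment $\mathcal S\subset\mathcal D$, where $x\le1$. Then $|g(z)|\le C_0x^{\vartheta(z)}$. Here $\vartheta$ is the harmonic measure of $\mathcal S$, a positive harmonic function on $\mathcal D\setminus\mathcal S$.

*Step 1: a uniform bound.* On the rectangle defining $\|\cdot\|_*$, we have $|\zeta\partial_\zeta\varphi|\le1$ and, by (A.2), $|\partial_t\varphi|\le\|\partial_tG\|/\zeta\le C\ell$. A function with Lipschitz constant $C\ell$ and maximum modulus $x\le1$ has $\|\cdot\|_*$ norm at least $cx^3/\ell^2$. For large $r$, it follows that
$$|\varphi_P-\varphi_Q|\le r^{-\gamma/7}\quad\text{on }[0,t_0]\times[A\lambda,9A\lambda].$$

*Step 2: continuation in $t$.* Fix $\zeta\in[A\lambda,9A\lambda]$. For either distribution, put
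$$R_0=(\zeta I+G_0)^{-1/2},\qquad y=\sqrt\zeta R_0e_0,\qquad U(t)=\sum_{i\ge1}t^iR_0G_iR_0.$$
Then $|y|\le1$ and $\varphi(t,\zeta)=y'\{I+U(t)\}^{-1}y$. By (A.2), the trace norm of $U(t)$ is at most $k=C_1\ell/A$ for complex $|t|\le2^s$.

Let $\mathsf d(t)=\det\{I+U(t)\}$. Both $\mathsf d$ and
$$\mathsf d\,\varphi=\det(I+U+yy')-\det(I+U)$$
are polynomials in $t$. The modulus of $\det(I+U)$ is at most the exponential of the trace norm of $U$. So these polynomials are bounded on the disc by $e^k$ and $4e^k$, respectively.

The polynomial $\mathsf d_P\mathsf d_Q(\varphi_P-\varphi_Q)$ is therefore bounded by $8e^{2k}$ on the disc and by $e^{2k}r^{-\gamma/7}$ on $[0,t_0]$. Moreover, $\mathsf d(1)\ge1$ because $U(1)\succeq0$. The two-constants theorem gives
$$|\varphi_P(1,\zeta)-\varphi_Q(1,\zeta)|\le8e^{2C_1\ell/A}r^{-\vartheta_1\gamma/7},$$
where $\vartheta_1>0$ depends only on $s$ and $d$. Since $\ell\le C\log r$, we can fix $A$ so that the right side is at most $r^{-\gamma_1}$ for large $r$, with $\gamma_1=\vartheta_1\gamma/8$.

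*Step 3: continuation in $\zeta$.* By the spectral theorem, $\varphi(1,A\lambda w^2)$ is a convex combination of functions $w^2/(w^2+x)$ with $x\ge0$. For $\operatorname{Re}w>0$,
$$|w^2+x|=|w+\mathrm i\sqrt x|\,|w-\mathrm i\sqrt x|\ge|w|\operatorname{Re}w.$$
Put $w_0=\kappa/\ell$, which is at most one for large $r$. The function
$$g(w)=\frac{w_0}w\,(\varphi_P-\varphi_Q)(1,A\lambda w^2)$$
is holomorphic and bounded by $4$ on $\operatorname{Re}w>w_0/2$. By Step 2, it is bounded by $r^{-\gamma_1}$ on $w_0/2+[1,2]\subset[1,3]$.

Let $\vartheta$ be the harmonic measure of $[1,2]$ in the right half-plane. Harnack's inequality on the disc $|z-1/2|<1/2$ gives $\vartheta(x)\ge\vartheta(1/2)\,x$ for $0<x\le1/2$. After a shift by $w_0/2$, the two-constants theorem yields
$$|\varphi_P(1,\eta)-\varphi_Q(1,\eta)|=|g(w_0)|\le4r^{-c\gamma_1\kappa/\ell}\le4e^{-c\kappa}.$$
This is at most $0.1$ for a large enough constant $\kappa$. □
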